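# Derivative-free optimization on Cartesian grids with a known target value: the sharp order of the cost of unknown Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** Beyhaghi and Bewley proved that their grid-based algorithm Δ-DOGS(Z) approaches a known, achievable target value on a box, provided that the objective and its interpolants obey uniform Lipschitz and Hessian bounds. We strengthen this theorem in two steps. First, we show that the unchanged algorithm converges, with a rate, whenever the objective and the interpolants are equicontinuous. Second, we determine the cost of not knowing the smoothness. Suppose that the Hölder exponent lies in a fixed nondegenerate compact interval of $(0,\infty)$, and the Hölder constant in $[1,\kappa]$. A new grid algorithm comes within $\varepsilon\le1$ of the target using a number of exact evaluations that exceeds the branch-and-bound cell count for the true smoothness by a factor of order at most

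$$\min\Big\{\lambda,\ \sqrt{\lambda\log_2\big(2+\lambda^{-1}\log_2(1/\varepsilon)\big)}\Big\},\qquad \lambda=\log_2(2\kappa).$$

In every fixed dimension, no deterministic or randomized algorithm can guarantee a factor of smaller order.

**Keywords** Derivative-free optimization · Cartesian grid · Target value · Unknown smoothness · Evaluation complexity

## 1 Introduction

We consider the bound-constrained problem

$$\text{minimize } f(x)\quad\text{over}\quad L=\{x\in\mathbb R^n: a\le x\le b\},\qquad a<b, \tag{1}$$

where $f$ is accessible only through exact evaluations. As in [3], a target value $f_0$ is given, and it is assumed throughout to be achievable: $f(x^*)\le f_0$ for some $x^*\in L$. The cost $T(f,\varepsilon)$ of an algorithm is the number of evaluations up to and including the first one with value at most $f_0+\varepsilon$. We write $\log$ for $\log_2$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm.

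Three groups of earlier methods are relevant.

The first group consists of response surface methods driven by a target, which compare the predicted gap to the target with a measure of uncertainty [4,6,8]. It includes Δ-DOGS(Z). The main theorem of Beyhaghi and Bewley [3, Theorem 2] states that an infinite run of this algorithm has a limit point at which $f=f_0$. That theorem needs Lipschitz and Hessian bounds for $f$ and for all the interpolants, and it does not estimate $T$.

The second group consists of branch-and-bound methods with known smoothness, such as DOO [14]. Given an exponent $\alpha$ and a constant $K$, their cost is bounded by a multiple of the number of cells that this information does not exclude. We denote this count by $N_{\alpha,K}(f,\varepsilon)$ (Definition 3). For Lipschitz functions whose slope is strictly below the known bound, counts of this type characterize the cost of certified optimization on each instance. See Hansen, Jaumard and Lu [7], Bachoc, Cesari and Gerchinovitz [1], and Zhao [17], who removed the remaining logarithmic gap.

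The third group treats unknown smoothness. DIRECT [9] and its Hölder version [10] try all constants for one exponent. SOO [14] needs neither parameter, but its guarantee multiplies the cell count by a depth limit, which must be at least of order $\log(K/\varepsilon)$. SequOOL [2] gives the best general rates that we know of, and still loses factors that grow with the budget. These methods do not use a target. For noisy bandits, Locatelli and Carpentier [12] showed that knowledge of the optimal value helps adaptation.

We obtain three results for problem (1) with a target. For $\kappa\ge1$ and $0<\varepsilon\le1$, put

$$\lambda=\log(2\kappa),\qquad \tau=\log(1/\varepsilon),\qquad \Psi(\kappa,\varepsilon)=\min\Big\{\lambda,\sqrt{\lambda\log(2+\tau/\lambda)}\Big\}. \tag{2}$$

1. The conclusion of [3, Theorem 2] holds whenever $f$ and the interpolants share a modulus of continuity $\omega$. The excess over $f_0$ after $t$ evaluations is then $O(\omega(t^{-1/n}))$ (Theorem 1).
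2. Suppose that $f$ satisfies a local smoothness condition with unknown $\alpha\in[\alpha_-,\alpha_+]$ and $K\in[1,\kappa]$. Then a new algorithm has $T\le C\,\Psi(\kappa,\varepsilon)\,N_{\alpha,K}(f,\varepsilon)$ (Theorem 2). Exponents above two are allowed.
3. If $\alpha_-<\alpha_+$, the factor $\Psi$ is necessary, up to a constant, for every $\kappa$ and $\varepsilon$. This holds even for randomized algorithms and globally Hölder functions (Theorem 3).

The constants in the last two results depend only on $n$ and $\alpha_\pm$. The factor $\Psi$ is $O(\sqrt{\log(2\kappa/\varepsilon)})$, and it stays bounded as $\varepsilon\to0$. To our knowledge, neither the upper nor the lower bound was known.

Section 2 recalls Δ-DOGS(Z) and proves Theorem 1. Section 3 describes the new algorithm, which is analyzed in Sect. 4. Section 5 proves the lower bound, and Sect. 6 concludes. The Appendix gives a version that needs no bounds on $\alpha$ or $K$.

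## 2 The original algorithm under equicontinuity

**Definition 1** The grid $L_\ell$ divides each side of $L$ into $2^\ell$ equal parts. Its covering radius is $\delta_\ell=|b-a|/2^{\ell+1}$. Let $S\subset L$ be a finite set containing the vertices of $L$. On a Delaunay simplex of $S$ with circumcenter $Z$ and circumradius $R$, the *uncertainty function* is $e(x)=R^2-|x-Z|^2$.

The function $e$ vanishes on $S$, and equals the maximum of these quadratics over all the simplices [4]. If $x=\sum c_jv_j$ in barycentric coordinates of its simplex, then $e(x)=\sum c_j|v_j-x|^2$. Consequently,

$$e(x)+|x|^2\ \text{ is convex on } L,\qquad e(x)\ge\operatorname{dist}(x,S)^2. \tag{3}$$

The algorithm splits $S$ into evaluated points $S_E$ and unevaluated support points $S_U$. Let $p$ interpolate $f$ on $S_E$, and put $g=p-f_0$. Where $g>0$, the two search functions are

$$s_c(x)=\frac{g(x)}{e(x)},\qquad s_d(x)=\frac{g(x)}{\operatorname{dist}(x,S_E)},$$

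with value $+\infty$ if the denominator vanishes. Where $g\le0$, both equal $g$.

**Algorithm 1** (Δ-DOGS(Z) [3]) Choose an initial level $\ell$ and evaluate $f$ on a nonempty set $S_E\subset L_\ell$. Put the remaining vertices of $L$ in $S_U$. Repeat the following steps until a value at most $f_0$ is found. Every evaluated point is moved to $S_E$.

1. Update $p$ and $e$, and let $x$ minimize $s_c$ over $L$. If $p(x)<f_0$, the trust restriction replaces $x$ by a point where $p=f_0$. Let $y$ be a point of $L_\ell$ nearest to $x$.
2. If a constraint active at $x$ is inactive at some point of $S$ nearest to $x$, add $y$ to $S_U$.
3. Otherwise, if some $w\in S_U$ has $s_d(w)\le s_d(x)$, evaluate $f$ at a minimizer of $s_d$ over $S_U$.
4. Otherwise, if $y\notin S_E$, evaluate $f(y)$.
5. Otherwise, refine the grid by incrementing $\ell$.

An infinite run has infinitely many refinements [3, Theorem 1], and this needs no smoothness. Indeed, a nearest grid point retains the active constraints of $x$, so $y\notin S$ in step 2. Thus each of steps 2–4 increases $\#S+\#S_E$, which is bounded on a fixed grid.

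**Assumption 1** There is a nondecreasing subadditive function $\omega$, with $\omega(0+)=0$, such that $|\varphi(x)-\varphi(x')|\le\omega(|x-x'|)$ on $L$ whenever $\varphi$ is $f$ or one of the interpolants.

**Remark 1** On a box, Assumption 1 is equivalent to equicontinuity, so the Lipschitz assumption of [3] alone implies it. It also holds for minimum-norm interpolation with a continuous positive definite kernel whose native space contains $f$, because the interpolants then have bounded norm.

For any continuous $f$, it holds for McShane's interpolant [13], $p(x)=\min_{v\in S_E}\{f(v)+\hat\omega(|x-v|)\}$, where $\hat\omega$ is the least concave modulus consistent with the data. The reason is that $\hat\omega$ lies below every concave modulus of $f$.

The following proof replaces the optimality conditions used in [3] by a reflection.

**Theorem 1** *Under Assumption 1, whenever Algorithm 1 refines the grid $L_\ell$,*

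$$\min_{S_E}f-f_0\le32\,\omega(\delta_\ell). \tag{4}$$

*Hence the best value after $t$ evaluations is at most $f_0+O(\omega(t^{-1/n}))$. In an infinite run, the evaluated points have a limit point at which $f=f_0$.*

*Proof* Put $\delta=\delta_\ell$ and $\bar\omega=\omega(\delta)$. At a refinement, $y\in S_E$ and $|x-y|\le\delta$. Let $\gamma=f(y)-f_0$. We may assume that $\gamma>32\bar\omega$. Then $g(x)\ge\gamma-\bar\omega>0$. So no trust restriction took place, the minimum $s=s_c(x)$ is positive and finite, and $g>0$ and $g\ge se$ on $L$.

The point $x'=2x-y$ belongs to $L$, because each of its coordinates lies between that of $y$ and the next grid value on the side of $x$. By (3) and $e(y)=0$, we have $e(x')\ge2e(x)-2\delta^2$. Therefore

$$g(x)+\bar\omega\ge g(x')\ge s\,e(x')\ge2g(x)-2s\delta^2,$$

which gives $2s\delta^2\ge\gamma-2\bar\omega\ge\gamma/2$. Moreover, $s_d(x)\ge\gamma/(2\delta)$, and step 3 was not taken. It follows that

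$$e\le\frac{4\delta^2}{\gamma}\,g\ \text{ on } L,\qquad \operatorname{dist}(z,S_E)\le\frac{2\delta}{\gamma}\,g(z)\ \text{ for all } z\in S. \tag{5}$$

Let $z\in S$ be nearest to $x^*$, and let $v\in S_E$ be nearest to $z$. Define $u$ by $u\delta=|x^*-z|+|z-v|$. Both $x^*$ and $z$ are within $u\delta$ of $v$, and $\omega(u\delta)\le(1+u)\bar\omega$. Hence $g(v)=f(v)-f_0\le(1+u)\bar\omega$, and

$$\max\{g(x^*),g(z)\}\le2(1+u)\bar\omega\le(1+u)\gamma/16.$$

Now (3) and (5) yield

$$u\le\tfrac12\sqrt{1+u}+\tfrac18(1+u)\le\tfrac58+\tfrac38u.$$

Thus $u\le1$ and $f(v)-f_0\le\bar\omega$, which proves (4).

If $\ell$ is at least the initial level and more than $(2^\ell+1)^n$ points have been evaluated, then $L_\ell$ has been refined. This gives the rate. In an infinite run, the observed values exceed $f_0$ and have infimum $f_0$, so compactness gives the limit point. □

**Remark 2** Algorithm 1 can be slow on an easy function. Take $f(x)=|x-1/3|$ on $[0,1]$, with $f_0=0$, initial level $0$, initial set $S_E=\{0,1\}$, and piecewise linear interpolation.

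Between consecutive datapoints $v<v'$, the minimum of $s_c$ is $(\sqrt{f(v)}+\sqrt{f(v')})^2/(v'-v)^2$. At the minimizer $x$, this equals both $f(v)/(x-v)^2$ and $f(v')/(v'-x)^2$. On a grid of spacing $h$ we have $f\ge h/3$, so $\min s_c\ge4/(3h)$ when that grid is refined. Since $f\le2/3$, every gap between datapoints is then at most $\sqrt{2h}$.

Accuracy $\varepsilon<1/3$ requires a refinement with $h\le6\varepsilon$, so $T\ge(12\varepsilon)^{-1/2}$. The algorithm below, run with $\alpha_-\le1\le\alpha_+$, needs only $O(\log(1/\varepsilon))$ evaluations on this function.

## 3 Acceleration with a family of search functions

The functions $s_c$ and $s_d$ divide the gap to the target by a squared length and by a length, respectively. The new algorithm considers all powers of the length, and selects a few of them at each iteration. It keeps the target and the nested grids, but replaces the triangulation by grid cells and the global interpolant by local ones.

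From now on $L=[0,1]^n$, after an affine change of variables. Fix $0<\alpha_-\le\alpha_+<\infty$. The letters $C$ and $c$ denote positive constants depending only on $n$, $\alpha_-$ and $\alpha_+$. A *cell* $Q$ of level $\ell(Q)$ is a closed cube of the grid $L_{\ell(Q)}$, with side $h_Q=2^{-\ell(Q)}$. It has $2^n$ children.

**Definition 2** The function $f$ is *$(\alpha,K)$-regular* if there is a nested sequence of cells, one of each level, in which every cell $Q$ satisfies at least one of the following conditions.

a. Some vertex $v$ of $Q$ has $f(v)\le f_0+Kh_Q^\alpha$.

b. The cell contains a point where $f\le f_0$, and $|f-P|\le Kh_Q^\alpha$ on $Q$ for some polynomial $P$ of degree less than $\alpha$.

We also write $[f]_\alpha$ for the least $K$ with the following property: for every $z$ in the domain of $f$, some polynomial $P_z$ of degree less than $\alpha$ satisfies $|f(x)-P_z(x)|\le K\|x-z\|^\alpha$ throughout the domain.

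**Remark 3** If $[f]_\alpha\le K$, then (b) holds on every cell containing $x^*$. The local smoothness assumption of [2], applied to these cells, implies (a).

The bound $\nabla^2f\preceq2\hat KI$ of [3] implies (a) with $\alpha=2$ and $K=n\hat K$. To see this, take cells containing a global minimizer, and vertices on the smallest face of $L$ containing it. The linear Taylor term then vanishes.

**Definition 3** A cell $Q$ is *critical* for $(\alpha,K)$ at accuracy $\varepsilon$ if

$$Kh_Q^\alpha\ge\max\Big\{\varepsilon,\ \inf_Qf-f_0\Big\}.$$

The count $N_{\alpha,K}(f,\varepsilon)$ is one plus the number of critical cells of all levels.

**Definition 4** Let $r$ be the least power of two with $r\ge\max\{1,\alpha_+\}$. To *probe* a cell $Q$, evaluate $f$ at the $(r+1)^n$ grid points of spacing $h_Q/r$ in $Q$, and form the interpolating polynomial $p_Q$ of degree at most $r$ in each variable. Then evaluate $f$ at a point $y_Q\in Q$ of a sufficiently fine grid, chosen so that

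$$p_Q(y_Q)\le\min_Qp_Q+h_Q^{\alpha_+}.$$

The *gap* $g_Q$ is the least of these values of $f$, minus $f_0$. Let $B$ be the Lebesgue constant of this interpolation, which does not depend on $Q$, and put $A=2B+3$.

The algorithm maintains a partition $\mathcal P$ of $L$ into probed cells. It halts on finding a value at most $f_0$, so all gaps are positive while it runs. The search function of exponent $\beta$ is $g_Q/h_Q^\beta$. We use its logarithm and the lower envelope over the partition:

$$\sigma_Q(\beta)=\log g_Q+\beta\,\ell(Q),\qquad \sigma(\beta)=\min_{Q\in\mathcal P}\sigma_Q(\beta). \tag{6}$$

The function $\sigma$ is concave, nondecreasing and piecewise linear.

**Algorithm 2** The parameters are $\alpha_-$, $\alpha_+$ and $\kappa\in[1,\infty]$. Put $U=\log(A\kappa)$.

0. Probe $L$ and set $\mathcal P=\{L\}$.
1. Let $\beta_1$ be the largest $\beta\in[\alpha_-,\alpha_+]$ with $\sigma(\beta)\le U$, or $\alpha_-$ if there is none. Set $j=1$.
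2. Select a cell $Q_j\in\mathcal P$ attaining $\sigma(\beta_j)$.
3. If $\sigma(\beta_j)>0$ and the equation $\sigma_{Q_j}(\beta)=\sigma(\beta)+1$ has a solution in $[\alpha_-,\beta_j)$, let $\beta_{j+1}$ be the largest such solution, increment $j$, and return to step 2.
4. Replace all the selected cells, and one largest cell of $\mathcal P$, by their children. Probe the children and return to step 1.

Steps 1–4 form one *iteration*. The accuracy $\varepsilon$ is not an input.

**Remark 4** Selection along a lower envelope is the idea of DIRECT [9]. Here the envelope is taken over exponents, in logarithmic coordinates that the target makes available, and it is only approximated. The resulting square-root saving is familiar from the polygonal approximation of convex sets and functions [5,16].

## 4 Analysis of the new algorithm

We show that every iteration splits a cell that is critical for $(\alpha,2AK)$, and that no iteration selects many cells.

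**Assumption 2** The function $f$ is $(\alpha,K)$-regular for some $\alpha\in[\alpha_-,\alpha_+]$ and some finite $K$ with $1\le K\le\kappa$.

The lower limit $1$ only fixes the units of $f$. A range $[K_1,K_2]$ corresponds to $\kappa=K_2/K_1$.

**Lemma 1** *For every $f$ and $s\ge1$, we have $N_{\alpha,sK}(f,\varepsilon)\le2^{n\lceil(\log s)/\alpha\rceil}N_{\alpha,K}(f,\varepsilon)$.*

*Proof* If $Q\ne L$ is critical for $(\alpha,2^\alpha K)$, its parent is critical for $(\alpha,K)$. Hence $N_{\alpha,2^\alpha K}\le2+2^n(N_{\alpha,K}-1)\le2^nN_{\alpha,K}$. Iterate this inequality and use monotonicity in $K$. □

**Lemma 2** *Under Assumption 2, at every iteration $\sigma(\alpha)\le\log(AK)$, and some selected cell $Q$ has $g_Q\le2AKh_Q^\alpha$.*

*Proof* The partition arises from finitely many splittings, so it contains a cell $Q$ of the nested sequence in Definition 2. Put $E=Kh_Q^\alpha$, and note that $E\ge h_Q^{\alpha_+}$. In case (a), $g_Q\le E$. In case (b), interpolation reproduces $P$, so $|p_Q-f|\le(B+1)E$ on $Q$. Then

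$$f(y_Q)\le\min_Qp_Q+(B+2)E\le f_0+(2B+3)E.$$

In both cases $\sigma(\alpha)\le\log(AK)\le U$, and therefore $\beta_1\ge\alpha$.

Let $j$ be the last index with $\beta_j\ge\alpha$. There are finitely many indices, because (9) below shows that the levels of the selected cells increase. If $\sigma(\beta_j)\le0$, then $\sigma_{Q_j}(\alpha)\le0$. If $\sigma(\beta_j)>0$, then $\sigma_{Q_j}(\alpha)\le\sigma(\alpha)+1$, since otherwise the intermediate value theorem would give $\beta_{j+1}>\alpha$. In either case $\sigma_{Q_j}(\alpha)\le\log(2AK)$. □

**Lemma 3** *Let Assumption 2 hold, let $0<\varepsilon\le1$, and put $D=\alpha_+/\alpha_-$. Suppose that an iteration starts with all gaps greater than $\varepsilon$ and selects $Q_1,\dots,Q_m$. Then*

$$m\le1+\sqrt{D\log(AK/\varepsilon)}. \tag{7}$$

*If $\kappa<\infty$, then also*

$$m\le\min\Big\{2+U,\ \ 3+\sqrt{DU}+\sqrt{U\ln(1+\tau/U)}\Big\}. \tag{8}$$

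*Proof* Write $\ell_j=\ell(Q_j)$. For consecutive selections, put $d_j=\beta_j-\beta_{j+1}>0$ and $u_j=\sigma(\beta_j)-\sigma(\beta_{j+1})$. Step 3 gives $u_j=1+\ell_jd_j$. The inequality $\sigma(\beta_j)\le\sigma_{Q_{j+1}}(\beta_j)$ gives $u_j\le\ell_{j+1}d_j$. Thus

$$u_j\ge1,\qquad \frac1{d_j}\le\ell_{j+1}-\ell_j,\qquad \frac{\ell_j}{\ell_{j+1}}\le1-\frac1{u_j}\le\exp(-1/u_j). \tag{9}$$

Let $Q'$ attain $\sigma(\alpha_-)$, with $Q'=Q_m$ if $\beta_m=\alpha_-$. Comparing the lines $\sigma_{Q'}$ and $\sigma_{Q_m}$ at $\alpha_-$ and at $\beta_m$ shows that $\ell_m\le\ell(Q')$. By Lemma 2,

$$\alpha_-\ell(Q')=\sigma(\alpha_-)-\log g_{Q'}\le\log(AK/\varepsilon).$$

The Cauchy–Schwarz inequality and (9) give $(m-1)^2\le(\sum d_j)(\sum1/d_j)\le\alpha_+\ell_m$. This proves (7).

For (8), we may assume that $m\ge3$. Since $\sigma(\beta_1)\le U$ and $\sigma(\beta_{m-1})>0$,

$$\sum_{j\le m-2}u_j\le U. \tag{10}$$

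Together with $u_j\ge1$, this gives $m\le2+U$. Also, (6) gives $\ell_j\le(U+\tau)/\alpha_-$ for all $j$.

Among the indices $j\le m-2$, let $J_1$ consist of those with $\ell_{j+1}\le U/\alpha_-$, and $J_2$ of those with $\ell_j>U/\alpha_-$. As the levels increase, at most one index belongs to neither set. By (9), (10) and telescoping,

$$(\#J_1)^2\le\Big(\sum_{J_1}d_j\Big)\Big(\sum_{J_1}\frac1{d_j}\Big)\le DU,$$

$$(\#J_2)^2\le\Big(\sum_{J_2}u_j\Big)\Big(\sum_{J_2}\frac1{u_j}\Big)\le U\sum_{J_2}\ln\frac{\ell_{j+1}}{\ell_j}\le U\ln\frac{U+\tau}{U}.$$

This proves (8). □

**Theorem 2** *If $f$ is continuous and Algorithm 2 does not halt, the evaluated points have a limit point at which $f=f_0$. If Assumption 2 holds, whether or not $f$ is continuous, then for all $0<\varepsilon\le1$,*

$$T(f,\varepsilon)\le C\min\Big\{\Psi(\kappa,\varepsilon),\ \sqrt{\log(2K/\varepsilon)}\Big\}\,N_{\alpha,K}(f,\varepsilon), \tag{11}$$

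*where $\Psi(\infty,\varepsilon)=\infty$.*

*Proof* Every iteration splits a largest cell, so the evaluated points of an infinite run are dense. If $f$ is continuous, it follows that $f\ge f_0$ on $L$, and $x^*$ is the required limit point.

Now consider an iteration that starts before a value at most $f_0+\varepsilon$ has been seen. By Lemma 2, it selects a cell $Q$ with

$$\max\Big\{\varepsilon,\ \inf_Qf-f_0\Big\}\le g_Q\le2AKh_Q^\alpha.$$

This cell is critical for $(\alpha,2AK)$, and no cell is split twice. By Lemma 1, there are at most $CN_{\alpha,K}(f,\varepsilon)$ such iterations.

Each of them uses at most $2^n(m+1)((r+1)^n+1)$ evaluations, and step 0 uses at most $C$. By (7), $m\le C\sqrt{\log(2K/\varepsilon)}$. If $\kappa<\infty$, then $\lambda\le U\le\lambda\log A$, so (8) gives $m\le C\Psi(\kappa,\varepsilon)$. Both terms of the minimum in (11) are at least $1$, and (11) follows. □

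**Remark 5** Bound (11) holds simultaneously for every pair $(\alpha,K)$ satisfying Assumption 2. If $\alpha$ is known, we may take $\alpha_-=\alpha_+$. Then $m=1$, and the proof gives $T\le CN_{\alpha,K}$. The same bound holds if $K$ is known, since $\Psi(1,\varepsilon)=1$. So the cell count is attainable when either parameter is known.

## 5 A matching lower bound

In this section $\alpha_-<\alpha_+$, $1\le\kappa<\infty$ and $0<\varepsilon\le1$. We take $f_0=0$.

We use the classical device of hiding a well in a plateau [15], but with about $\Psi$ plateaus at different heights. Each plateau has its own pair $(\alpha,K)$, and all have equally many hiding places. For any one of these pairs, all the plateaus together contribute only as many critical cells as a single one, up to a constant. An algorithm that does not know the pair must search all of them.

### 5.1 Choice of scales

Let $\eta\in(0,1/90]$ be small, depending only on $n$ and $\alpha_\pm$. Until the proof of Theorem 3, we assume that $\eta\lambda\ge1$, and the constants $C$ do not depend on $\eta$. Put $H=\lambda+\tau$ and

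$$\rho=\min\Big\{\eta\lambda,\ 1+\tfrac12\ln\frac H\lambda\Big\},\qquad \mu=\sqrt{\frac{\eta\lambda}{\rho}},\qquad M=\lfloor\mu\rho\rfloor,\qquad t_0=\frac{H\mathrm e^{-\rho}}{2\alpha_-}.$$

Then $\rho,\mu,M\ge1$ and $\mathrm e^{2\rho}\le\mathrm e^2H/\lambda$. It follows that

$$\max\{\mu^2,\mu M\}\le\mu^2\rho=\eta\lambda,\qquad \mu^2\mathrm e^\rho\le15\alpha_-\eta\,t_0,\qquad t_0\ge\frac{\sqrt H}{2\mathrm e\,\alpha_-}. \tag{12}$$

Since $1+\frac12\ln(1+s)\ge\frac13\log(2+s)$ for $s\ge0$, we also have

$$M\ge\tfrac12\sqrt{\eta\lambda\rho}\ge\tfrac12\eta\,\Psi(\kappa,\varepsilon). \tag{13}$$

For $j=0,\dots,M$, define

$$t_j=t_0\mathrm e^{j/\mu},\qquad h_j=2^{-t_j},\qquad \alpha_j=\alpha_-+\frac{\mu^2}{t_j},\qquad k_j=2^{\mu(2M-j)},\qquad \gamma_j=k_jh_j^{\alpha_j}.$$

Finally, put $\theta=\alpha_0$, $X=2^{t_0}$ and $R_j=Xh_j$. Note that $R_0=1$ and $t_M\le t_0\mathrm e^\rho$.

**Lemma 4** *If $\eta$ is small enough, the following statements hold.*

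a. *We have $\alpha_-\le\alpha_j\le\theta\le\alpha_+$, $\gamma_0>\dots>\gamma_M$, $R_{j+1}\le R_j/4$, $X\ge16$ and $H\le CX^{1/2}$.*

b. *For all $i$ and $j$, $\gamma_i\ge2^{|i-j|/3}k_jh_i^{\alpha_j}$.*

c. *For all $j$ and all $h\in[h_M,1]$, $(k_jh^{\alpha_j})^{1/\theta}\le X^{1/2}h$.*

*Proof* (a) For small $\eta$, (12) gives $\theta\le\alpha_-(1+15\eta)\le\alpha_+$ and $t_{j+1}-t_j\ge t_0/\mu\ge1/(15\alpha_-\eta)\ge2$. The heights decrease because

$$\log\gamma_j=\mu(2M-j)-\alpha_-t_j-\mu^2. \tag{14}$$

The last two claims follow from the last inequality in (12) and from $H\ge1/\eta$.

(b) Substitution gives $\log\big(\gamma_i/(k_jh_i^{\alpha_j})\big)=\phi(i-j)$, where

$$\phi(s)=\mu^2\big(\mathrm e^{s/\mu}-1-s/\mu\big).$$

This function is convex, $\phi(0)=0$, and $\phi(\pm1)\ge1/3$ because $\mu\ge1$. Hence $\phi(s)\ge|s|/3$ for every integer $s$.

(c) Write $h=2^{-t}$ with $0\le t\le t_M$. By (12),

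$$\log\frac{(k_jh^{\alpha_j})^{1/\theta}}h=\frac{\log k_j+(\theta-\alpha_j)t}{\theta}\le\frac{2\mu M+\mu^2\mathrm e^\rho}{\alpha_-}\le\frac{3\mu^2\mathrm e^\rho}{\alpha_-}\le45\eta t_0\le\frac{t_0}2.\qquad □$$

### 5.2 The test functions

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $\beta\in[\alpha_-,\alpha_+]$, put

$$\chi_\beta(s)=\zeta(s)\,s_+^\beta+1-\zeta(s),\qquad s_+=\max\{s,0\}.$$

Then $\chi_\beta=0$ on $(-\infty,0]$, and $\min\{1,s_+^\beta\}\le\chi_\beta(s)\le1$. On $\mathbb R^n$, define a step and a bump:

$$\Phi(x)=1-\prod_{\nu=1}^n\big(1-\chi_\theta(x_\nu)\big),\qquad \Theta_\beta(x)=\prod_{\nu=1}^n\big(1-\chi_\beta(|x_\nu|)\big).$$

Let $q=\lceil\beta\rceil-1$ and $\beta\le\beta'\le\alpha_+$. The derivatives of $\chi_{\beta'}$ of order at most $q$ are bounded and Hölder with exponent $\beta-q$, uniformly in $\beta$ and $\beta'$. These properties pass to sums and products, and $\chi_\beta(|s|)=\chi_\beta(s)+\chi_\beta(-s)$. Taylor's theorem therefore gives

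$$[\Phi]_\beta\le C,\qquad[\Theta_\beta]_\beta\le C\qquad(\alpha_-\le\beta\le\theta). \tag{15}$$

Put $r_i=\gamma_i^{1/\theta}$. Lemma 4 gives $r_i\le X^{1/2}h_i\le R_i/4$. With $\mathbf 1=(1,\dots,1)$, define on $L$

$$F(x)=\gamma_M+\sum_{i=0}^{M-1}(\gamma_i-\gamma_{i+1})\,\Phi\Big(\frac{x-R_{i+1}\mathbf 1}{r_i}\Big).$$

In the term of index $i$, the factor $\Phi$ is $0$ for $\|x\|\le R_{i+1}$ and $1$ for $\|x\|\ge R_i/2$. Thus $F=\gamma_j$ on $[R_j/2,R_j]^n$.

In each cube $[R_j/2,R_j]^n$, choose $\lfloor X/4\rfloor^n$ disjoint open cubes of side $2h_j$, and call them the *sites of type $j$*. Sites of different types are also disjoint. For a site of type $j$ with center $z$, put

$$F_{j,z}(x)=F(x)-\gamma_j\,\Theta_{\alpha_j}\Big(\frac{x-z}{h_j}\Big).$$

Outside the site, $F_{j,z}=F\ge\gamma_M$. Inside it,

$$F_{j,z}(x)\ge k_j\|x-z\|^{\alpha_j},\qquad F_{j,z}(z)=0. \tag{16}$$

We have $\gamma_ir_i^{-\alpha_j}\le\gamma_ir_i^{-\theta}=1$ and $k_j\ge2^M$. Hence (15) and scaling give

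$$[F_{j,z}]_{\alpha_j}\le C(M+k_j)\le C_1k_j, \tag{17}$$

where $C_1\ge1$ does not depend on $\eta$. Put $G=\kappa/(C_1k_0)$ and $\tilde\varepsilon=\varepsilon/G$.

**Lemma 5** *If $\eta$ is small enough, then $\gamma_M>\tilde\varepsilon$, and $N_{\alpha_j,k_j}(F_{j,z},\tilde\varepsilon)\le CX^n$ for every site.*

*Proof* By (12) and (14),

$$\log\gamma_M\ge-H/2-\eta\lambda,\qquad\log\tilde\varepsilon\le\log(2C_1)+2\eta\lambda-H.$$

Since $H\ge\lambda\ge1/\eta$, the first claim holds for small $\eta$.

We next bound the sublevel sets of $F$. Let $v\ge\gamma_M$, and let $i$ be the least index with $\gamma_i\le v$. We claim that

$$F(x)\le v\quad\Longrightarrow\quad\|x\|\le R_i+v^{1/\theta}. \tag{18}$$

This is trivial if $i=0$. If $i\ge1$ and $\|x\|=R_i+s$ with $s>0$, then

$$F(x)\ge\gamma_i+(\gamma_{i-1}-\gamma_i)\min\{1,s^\theta/\gamma_{i-1}\}\ge\min\{\gamma_{i-1},s^\theta\}.$$

As $v<\gamma_{i-1}$, this proves (18).

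Since $k_j/\tilde\varepsilon\le2^H$, critical cells occur on at most $1+H/\alpha_-$ levels. Fix such a level, with side $h$, and put $v=k_jh^{\alpha_j}$. A critical cell of this level contains a point $x$ with $F_{j,z}(x)\le v$.

If $x$ lies in the site, (16) gives $\|x-z\|\le h$. This accounts for at most $4^n$ cells.

Otherwise $F(x)\le v$. Take $i$ as in (18). Lemma 4(b) gives

$$h\ge2^{|i-j|/(3\alpha_+)}h_i\ge h_M. \tag{19}$$

By (18) and Lemma 4(c), this case accounts for at most $(Xh_i/h+X^{1/2}+1)^n$ cells.

For fixed $i$, the sum of $(h_i/h)^n$ over the dyadic $h$ satisfying (19) is at most $2\cdot2^{-n|i-j|/(3\alpha_+)}$. Summing over all levels and using Lemma 4(a), we obtain

$$N_{\alpha_j,k_j}(F_{j,z},\tilde\varepsilon)\le CX^n\sum_{i=0}^M2^{-n|i-j|/(3\alpha_+)}+CHX^{n/2}\le CX^n.\qquad □$$

**Theorem 3** *Let $0<\alpha_-<\alpha_+<\infty$, $1\le\kappa<\infty$ and $0<\varepsilon\le1$. Consider any deterministic or randomized algorithm that accesses $f$ through its values. It may depend on $f_0$, $\alpha_\pm$, $\kappa$ and $\varepsilon$. Then there are $\alpha\in[\alpha_-,\alpha_+]$, $K\in[1,\kappa]$, and a function $f$ with $[f]_\alpha\le K$ and $\min_Lf=f_0$, such that*

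$$\mathbb E\,T(f,\varepsilon)\ge c\,\Psi(\kappa,\varepsilon)\,N_{\alpha,K}(f,\varepsilon).$$

*Proof* Fix $\eta$ so that Lemmas 4 and 5 hold. Constants may now depend on it.

Suppose first that $\eta\lambda\ge1$. To each site, associate

$$f=GF_{j,z},\qquad\alpha=\alpha_j,\qquad K=GC_1k_j=\kappa2^{-\mu j}.$$

We have $K\in[1,\kappa]$, because $\mu M\le\eta\lambda\le\lambda-1$. By (16) and (17), $\min f=0$ and $[f]_\alpha\le K$. Lemmas 1 and 5 give

$$N_{\alpha,K}(f,\varepsilon)=N_{\alpha_j,C_1k_j}(F_{j,z},\tilde\varepsilon)\le CX^n. \tag{20}$$

There are $J=(M+1)\lfloor X/4\rfloor^n$ sites. Fix the random seed of the algorithm, and answer its queries with the values of $GF$. Record the time of the first query in each site, or $\infty$ if there is none. The finite times are distinct positive integers, so the average over the sites is at least $J/2$.

The run on $GF_{j,z}$ coincides with this run until it enters the corresponding site. All earlier values are at least $G\gamma_M>\varepsilon$. Averaging over the seed shows that some site has $\mathbb E\,T\ge J/2\ge cMX^n$. The claim follows from (13) and (20).

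Now suppose that $\eta\lambda<1$, so that $\Psi\le1/\eta$. Put $\kappa_0=2^{1/\eta}$. If $\varepsilon>1/\kappa_0$, take $f\equiv0$, $\alpha=\alpha_-$ and $K=1$. Then $N_{\alpha,K}\le C$ and $T\ge1$.

If $\varepsilon\le1/\kappa_0$, apply the first case, with parameters $(\kappa_0,\kappa_0\varepsilon)$, to the algorithm that divides all values by $\kappa_0$ and passes them to the given algorithm. This yields $f$, $\alpha$ and $K$. We have $[f/\kappa_0]_\alpha\le1$, and by Lemma 1,

$$N_{\alpha,1}(f/\kappa_0,\varepsilon)=N_{\alpha,\kappa_0}(f,\kappa_0\varepsilon)\le CN_{\alpha,K}(f,\kappa_0\varepsilon).$$

Hence $f/\kappa_0$, with the pair $(\alpha,1)$, has the required property. □

## 6 Conclusions

The convergence theorem of [3] remains true, with a rate, when its smoothness hypotheses are reduced to equicontinuity. With a family of search functions, the cost of reaching a known target can be brought within a factor $O(\Psi(\kappa,\varepsilon))$ of the cell count for known smoothness. When both the exponent and the constant are unknown, this factor has the optimal order. It is of order $\sqrt{\log\kappa}$ when $1/\varepsilon$ is polynomial in a large $\kappa$, and it levels off at order $\log\kappa$ as $\varepsilon\to0$.

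The results have several limitations. Theorem 3 concerns the worst-case ratio to the cell count, so particular functions may be easier. Only evaluations are counted, the constants in the upper bound grow at least exponentially with $n$, and we have not tested Algorithm 2 numerically. The evaluation bounds also rely on exact values and on an achievable target.

## Appendix: Modified algorithm for problems without bounds on the smoothness

The parameters of Algorithm 2 can be removed by time sharing, in the manner of Levin [11].

**Corollary 1** *There is a deterministic algorithm whose only inputs are $n$ and $f_0$, and which evaluates $f$ only at grid points, with the following property. For every $\alpha>0$, $K\ge1$, $(\alpha,K)$-regular $f$ and $0<\varepsilon\le1$,*

$$T(f,\varepsilon)\le C(n,\alpha)\,\min\Big\{\sqrt{\log(2K/\varepsilon)},\ \log(2K)\,\big(\log\log(4K)\big)^2\Big\}\,N_{\alpha,K}(f,\varepsilon).$$

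*Proof* For integers $i\ge2$ and $j\ge0$, take a copy of Algorithm 2 with $\alpha_-=1/i$ and $\alpha_+=i$. Give it $\kappa=\infty$ if $j=0$, and $\kappa=2^{2^j}$ otherwise. The weights $w_{ij}=i^{-2}(j+2)^{-2}$ have sum less than $1$.

Assign the time $k/w_{ij}$ to the $k$th evaluation of copy $(i,j)$, and perform the evaluations in order of time. At most $\sum\lfloor tw_{ij}\rfloor\le t$ of them occur by time $t$. So the total cost is at most $1/w_{ij}$ times the cost of copy $(i,j)$.

Let $i\ge2$ be least with $1/i\le\alpha\le i$. Theorem 2 with $j=0$ gives the first bound. For the second, let $j\ge1$ be least with $2^j\ge\log K$. For this copy, $\Psi\le1+2^j\le3\log(2K)$ and $j+2\le4\log\log(4K)$. □

We do not claim that the iterated logarithm is necessary. For fixed $f$, the overhead in Corollary 1 is bounded independently of $\varepsilon$.

To compare with [2], let $f$ be $(\alpha,K)$-regular with $f_0=\min f$. Suppose that $O(h^{-\alpha d})$ cells of side $h$ satisfy $\inf_Qf\le f_0+Kh^\alpha$. Then the error after $t$ evaluations is $O(t^{-1/d})$ if $d>0$, and $\exp(-\Omega(t))$ if $d=0$. The corresponding guarantees of SequOOL, which does not use $f_0$, are $O((\log^2t/t)^{1/d})$ and $\exp(-\Omega(t/\log t))$.
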